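# On the Limits of Polynomial Approximations to the Gaussian Mixture Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropy of a Gaussian mixture model (GMM) is often approximated by the expectation of a polynomial. Dahlke and Pacheco (2023) gave a condition under which the series of Huber et al. diverges. They also proposed polynomials in the normalized density that converge, without giving a rate. We sharpen both results for mixtures of at least two distinct components.

First, the Huber et al. series diverges for every such mixture that is univariate, has a shared covariance, or has a shared mean. For arbitrary components it diverges for almost every choice of weights.

Second, we fix the components and find the best error, in the worst case over the weights, of a degree-$N$ polynomial in the normalized density. It is $N^{-2\kappa/(\kappa-1)+o(1)}$ when the largest covariance ratio is $\kappa>1$. It is $\exp(-(2+o(1))\log^2N/D^2)$ when the covariance is shared and the means have Mahalanobis diameter $D$. Explicit polynomials come arbitrarily close to these exponents.

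## 1 Introduction

Variational inference, experimental design and sensor management all call for the entropy of a GMM. Polynomial approximations are attractive here because they need no sampling and have one tuning parameter, the order. Their value depends on what is gained by raising that order.

Two families are in use. Huber et al. [1] expand the log-density about each component mean. Dahlke and Pacheco [2] replace the logarithm by a Taylor or Legendre polynomial and integrate powers of the density exactly. They prove that their approximations converge, and leave the rate for future work. They also state that the expansion of [1] diverges if the density at some mean is below half its maximum, and converges otherwise.

We show that divergence does not depend on this condition. It occurs for all positive weights in three standard classes of mixtures (Theorem 3.1), and for almost all weights in general (Theorem 3.2). In particular, the convergence clause of [2, Theorem 3.1] does not hold.

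We then ask how good a polynomial in the density can be. Theorem 4.1 gives a lower bound for all such polynomials. It implies that the order must grow exponentially with the dimension, even for two concentric components (Corollary 4.2).

One might expect $N^{-2}$ to be the best possible rate, since it is the error of best uniform approximation to $u\log u$ on $[0,1]$. Theorem 4.4 beats this rate for every fixed set of components, using the same integrals as [2]. The upper and lower bounds meet, which gives the optimal exponent (Theorem 4.5). We close with examples that compare it to the Taylor and Legendre errors.

## 2 Preliminaries

We fix notation and define the two families of approximations. Throughout, $Z\sim\mathcal N(0,I_d)$, $\mathrm i$ is the imaginary unit, and $c,C$ are positive constants that may change from line to line.

### 2.1 Gaussian Mixture Entropy

Let $q_i=\mathcal N(\mu_i,\Sigma_i)$, $i=1,\dots,M$, be **pairwise distinct** nondegenerate Gaussian densities on $\mathbb R^d$, with $M\ge2$. For $w$ in the probability simplex $\Delta$, let $p=p_w=\sum_iw_iq_i$ and $H(p)=\mathbb E_p[-\log p]$. We write
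$$q_i=a_ie^{-Q_i},\qquad a_i=|2\pi\Sigma_i|^{-1/2},\qquad Q_i(x)=\tfrac12(x-\mu_i)^T\Sigma_i^{-1}(x-\mu_i).$$

The *covariance ratio* is $\kappa=\max_{i,j}\lambda_{\max}(\Sigma_i^{-1}\Sigma_j)\ge1$. It equals one exactly when all components share a covariance $\Sigma$. In that case we set $D=\max_{i,j}|\Sigma^{-1/2}(\mu_i-\mu_j)|>0$.

### 2.2 Expansions About the Means

Let $[f]_n$ be the homogeneous part of degree $n$ in the Taylor series of $f$ at the origin. Odd Gaussian moments vanish, so the Huber et al. series for $H(p)$ is $-\sum_{k\ge0}s_k$, where
$$s_k=\sum_{j=1}^Mw_j\,\mathbb E\Big[\big[\log p(\mu_j+\Sigma_j^{1/2}\,\cdot\,)\big]_{2k}(Z)\Big].\tag{1}$$

### 2.3 Polynomials in the Density

Following [2, Theorem 4.4], we normalize by $a=\sum_iw_ia_i\ge\max p$. Then
$$u=p/a=\sum_iv_ie^{-Q_i}\in(0,1],\qquad v_i=w_ia_i/a,$$
and $w\mapsto v$ is a bijection of $\Delta$. Each real polynomial $P$ defines an approximation
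$$\hat H_P(p)=-\log a+\mathbb E_p[P(u)].\tag{2}$$
This has a closed form through the integrals $\mathbb E_p[p^k]$, $k\le\deg P$. The Taylor approximation of [2] takes $P=\sum_{n=1}^N(1-u)^n/n$. The Legendre approximation takes the projection of $-\log u$ onto polynomials of degree at most $N$ in $L^2[0,1]$.

For fixed components we define
$$\operatorname{err}(P)=\sup_{w\in\Delta}|H(p_w)-\hat H_P(p_w)|,\qquad\mathcal E_N=\inf_{\deg P\le N}\operatorname{err}(P).$$
The polynomial in $\mathcal E_N$ may depend on the means and covariances in any way.

## 3 Divergence of Expansions About the Means

We show that the terms (1) are not bounded by any geometric sequence in the cases below. The partial sums are then unbounded. The Appendix contains the proofs for this section and the next.

### 3.1 Divergence for All Weights

**Theorem 3.1** (Divergence in Three Classes). *Let all weights be positive. Suppose that (i) $d=1$, or (ii) all means are equal, or (iii) all covariances are equal. Then $\limsup_k|s_k|^{1/k}=\infty$.*

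Case (i) follows from the complex zeros of $p$. In higher dimensions (1) averages over directions, so the contributions of different zeros might cancel. We exclude this in cases (ii) and (iii) by analytic continuation and Liouville's theorem.

### 3.2 Divergence for Arbitrary Components

Each $s_k$ is a rational function of the weights. We can therefore evaluate it outside the simplex, where its size is easy to find, and carry the estimate back.

**Theorem 3.2** (Divergence for Almost All Weights). *For any components and any dimension, $\limsup_k|s_k|^{1/k}=\infty$ for Lebesgue-almost every $w\in\Delta$.*

## 4 Optimal GMM Entropy Approximations

We turn to the approximations (2). We first bound their error from below and then construct polynomials that match the bound.

### 4.1 A Lower Bound for Every Polynomial

The integral $\int uP(u)\,dx$ is a polynomial in $v$. It must imitate $-\int u\log u\,dx$, which is not analytic where a weight vanishes. The strength of that singularity is set by the tail of a likelihood ratio.

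**Theorem 4.1** (Lower Bound from Two Components). *There is a universal $c>0$ such that, for all $N\ge1$ and $i\ne j$,*
$$\mathcal E_N\ \ge\ c\,\frac{\mathbb P_{X\sim q_j}\big(Q_i(X)-Q_j(X)\ge2\log(48N)\big)}{1+N^2a_j/a_i}.\tag{3}$$

**Corollary 4.2** (Separation and Dimension). *There is a universal $c>0$ with the following properties.*

*(a) For the components $\mathcal N(0,I_d)$ and $\mathcal N(\mu,I_d)$ with $|\mu|^2\ge4\log(48N)$, we have $\mathcal E_N\ge cN^{-2}$.*

*(b) For the components $\mathcal N(0,I_d)$ and $\mathcal N(0,\kappa I_d)$ with $\kappa>1$, we have $\mathcal E_N\ge c$ whenever $1\le N\le\kappa^{d/4}/48$.*

### 4.2 Extrapolated Entropy Approximation

A polynomial approximates $-\log u$ poorly near $u=0$, that is, in the tails of $p$. However, the distribution of $-\log u$ is very regular there. Define
$$\chi(t)=\begin{cases}(\kappa-1)\,t,&\kappa>1,\\ D\sqrt{2t},&\kappa=1,\end{cases}\qquad\Omega(\gamma,R)=\{\chi^{-1}(\xi):\operatorname{Re}\xi>R,\ |\operatorname{Im}\xi|<\gamma\},$$
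where $0<\gamma<\pi<R$.

**Lemma 4.3** (Analytic Tail). *Fix the components, $\gamma\in(0,\pi)$ and $\eta\in(0,\frac12)$. There are $R$ and $C$, independent of $w$, with the following property. For $X\sim p_w$, the variable $J=-\log u(X)$ has a density $f$ on the half-line $\Omega(\gamma,R)\cap\mathbb R$. This density extends holomorphically to $\Omega(\gamma,R)$, where $|f(t)|\le Ce^{-(1-\eta)\operatorname{Re}t}$.*

We can therefore compute one approximation with several normalizing constants and extrapolate the tail error away. Let $m=\lfloor N/3\rfloor$ and let $T_m$ be the Chebyshev polynomial. The base polynomial $B$ is given by
$$\Psi(s)=(1-s)^m\left(\frac{1-T_m(1-2s)}{2m^2s}\right)^2,\qquad B(u)=\int_u^1\frac{1-\Psi(s)}s\,ds.\tag{4}$$
Here $\Psi$ is a polynomial of degree $3m-2$ with $\Psi(0)=1$, so $\deg B\le N$. Taking $\Psi(s)=(1-s)^N$ instead would give the Taylor polynomial.

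Fix $b\in(1,2)$. For large $N$, put $n=\lfloor N/\log^2N\rfloor$ and $\tau_0=\log\log N$. For $k=0,\dots,n$, put
$$z_k=1+\frac kn,\qquad\tau_k=\chi^{-1}\big(\chi(\tau_0)-b\log z_k\big),\qquad\omega_k=\prod_{j\ne k}\frac{z_j}{z_j-z_k}.$$
The $\omega_k$ are the Richardson weights for extrapolating to $z=0$, and they sum to one. Our polynomial is
$$P_N(u)=\sum_{k=0}^n\omega_k\Big(B\big(e^{\tau_k-\tau_0}u\big)+\tau_k-\tau_0\Big).\tag{5}$$
It has degree at most $N$ and depends on the components only through $\kappa$ or $D$.

**Theorem 4.4** (Convergence of the Extrapolated Approximation). *Fix the components and $b\in(1,2)$. As $N\to\infty$,*
$$\operatorname{err}(P_N)\le\begin{cases}N^{-2-b/(\kappa-1)+o(1)},&\kappa>1,\\[2pt] \exp\big(-(b^2/2+o(1))\log^2N/D^2\big),&\kappa=1.\end{cases}$$

### 4.3 The Optimal Rate

As $b$ approaches 2, these exponents approach the ones that follow from (3).

**Theorem 4.5** (Optimal Rate Over the Weights). *For any fixed $M\ge2$ distinct components in any dimension, as $N\to\infty$,*
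$$\mathcal E_N=\begin{cases}N^{-2\kappa/(\kappa-1)+o(1)},&\kappa>1,\\[2pt] \exp\big(-(2+o(1))\log^2N/D^2\big),&\kappa=1.\end{cases}$$

Thus the worst pair of components determines the exponent. The dimension and the other components affect only the $o(1)$ term.

## 5 Related Work

The closest work is that of Dahlke and Pacheco [2], from which we take the form (2) and its normalization. Joudeh and Škorić [3] choose $P$ by weighted least squares and assess it numerically. They also express the error through volumes of level sets, which is the starting point of Lemma 4.3. They normalize by $\max p$, which equals $a$ for concentric mixtures, so Corollary 4.2(b) covers their method. Furuya et al. [4] analyze an approximation with no order parameter, and Shim [5] studies Gauss–Hermite quadrature. We know of no published optimal rate for (2).

The classical $N^{-2}$ rate for $u\log u$ underlies optimal estimation of discrete entropy [6]. Conformal maps have been used to recover von Neumann entropy from integer Rényi entropies [7, 8]. Our construction combines Richardson extrapolation with Hermite's contour formula for the interpolation error. Both (4) and the proof of Theorem 4.1 use Jackson's kernel.

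Guo et al. [9] observed that the minimum mean-square error of a binary input is not analytic at zero signal-to-noise ratio, an effect similar to Theorem 3.1(i). The strategy of spreading divergence from one parameter value to almost all by a polynomial inequality appears in Pérez-Marco [10]. The contour in Theorem 3.1(iii) is a form of complex scaling, with a smoothed projection similar to Graf's vector field [11].

## 6 Examples

We illustrate the results with two examples that can be computed by hand.

**Symmetric scalar GMM.** Let $p=\frac12\mathcal N(-\mu,1)+\frac12\mathcal N(\mu,1)$ with $\mu>0$. Then $p(\pm\mu)>\frac12(2\pi)^{-1/2}>\frac12\max p$, so the criterion of [2] predicts convergence. But $p$ vanishes at $\mathrm i\pi/(2\mu)$, so each expansion of $\log p$ has a finite radius of convergence. The entropy series diverges by Theorem 3.1. The criterion misses this because it inspects $p$ only at real points.

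**Four-dimensional GMM.** Take any components in $\mathbb R^4$. At a vertex of $\Delta$, the variable $u(X)=e^{-|Z|^2/2}$ has density $-\log u$ on $(0,1)$. Hence $\mathbb E(1-u)^n=\frac1{n+1}\sum_{k=1}^{n+1}\frac1k$, and the Taylor error is at least $\sum_{n>N}\frac1{n(n+1)}=\frac1{N+1}$.

The Legendre error equals the squared $L^2$ norm of the residual. For $n\ge1$, the inner product of $\log u$ with the $n$th shifted Legendre polynomial is $\pm\frac1{n(n+1)}$. So the error is $\sum_{n>N}\frac{2n+1}{n^2(n+1)^2}=\frac1{(N+1)^2}$.

| Polynomial | Components in $\mathbb R^4$ | Worst-case error |
|---|---|---|
| Taylor | any | at least $(N+1)^{-1}$ |
| Legendre | any | at least $(N+1)^{-2}$ |
| Optimal | $\kappa=2$ | $N^{-4+o(1)}$ |
| Optimal | $\kappa=5/4$ | $N^{-10+o(1)}$ |
| Optimal | $\kappa=1,\ D=1$ | $N^{-(2+o(1))\log N}$ |

## 7 Limitations

Suppose $d\ge2$ and neither the means nor the covariances are all equal. Then we have not excluded a null set of weights at which the Huber et al. series converges.

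Section 4 concerns the worst case over the weights and approximations of the form (2). It does not give the best rate for a single fixed mixture. It also does not cover nonlinear post-processing, such as the Taylor limit of [2].

The polynomial (5) is tuned for the asymptotic proof. Its extrapolation weights are exponentially large in $n$, and we make no claim about its accuracy at low order or in fixed precision.

## 8 Discussion

The Huber et al. approximation can be accurate at low order, but for almost every mixture, raising the order does not make it converge. Polynomials in the density converge at best at the rate of Theorem 4.5, uniformly over the weights. That rate is faster than uniform approximation of $u\log u$ allows, because the errors can be made to cancel under the integral. Natural next steps are to remove the exceptional set from Theorem 3.2 and to find a numerically stable version of (5).

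## A Appendix

Auxiliary symbols are local to each proof.

### A.1 Section 3 Proofs

**Proof of Theorem 3.1** (Divergence in Three Classes).

Suppose, for a contradiction, that $|s_k|\le C_0^{k+1}$ for all $k$. Let $\Theta=Z/|Z|$, which is independent of $|Z|$, and put
$$F(r)=\sum_jw_j\,\mathbb E\log p(\mu_j+r\Sigma_j^{1/2}\Theta).$$
This function is even and real analytic on $\mathbb R$. Its coefficient of $r^{2k}$ is $s_k/\mathbb E|Z|^{2k}$, and $\mathbb E|Z|^{2k}\ge k!$. Hence
$$F(r)=\tilde F(r^2)\ \text{ on }\mathbb R,\qquad\tilde F\text{ entire},\qquad|\tilde F(\zeta)|\le C_0e^{C_0|\zeta|}.\tag{6}$$
Substituting $r=\sqrt\epsilon\,|Z|$ and using Fubini's theorem gives
$$\sum_jw_j\,\mathbb E\log p(\mu_j+\sqrt\epsilon\,\Sigma_j^{1/2}Z)=\sum_ks_k\epsilon^k,\qquad0\le\epsilon<1/C_0.\tag{7}$$

*Case (i).* The density $p$ is entire of order at most two. If it had no complex zero, Hadamard's theorem would make it a single Gaussian. This contradicts the linear independence of distinct Gaussian densities, so $p$ has a zero.

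Now $F'$ is a positive combination of the logarithmic derivatives of the entire functions $r\mapsto p(\mu_j\pm\Sigma_j^{1/2}r)$. All their residues are positive, so $F'$ has a pole. This contradicts (6).

*Case (ii).* Put $c_i=w_ia_i$ and $\alpha_{ji}=\frac12|\Sigma_i^{-1/2}\Sigma_j^{1/2}\Theta|^2$. Then
$$\tilde F(\zeta)=\sum_jw_j\,\mathbb E\log\sum_ic_ie^{-\zeta\alpha_{ji}}\tag{8}$$
for $\zeta\ge0$. Both sides are real analytic, so (8) holds for all real $\zeta$.

Let $\delta=\min_ic_i/(2\sum_ic_i)$, and consider $\zeta=x(1+\mathrm i\tau)$ with real $x\ne0$ and $|\tau|\le\delta$. Fix $j$ and $\Theta$, and choose $i_0$ to minimize $x\alpha_{ji}$. This choice depends only on the sign of $x$. With $y_i=x(\alpha_{ji}-\alpha_{ji_0})\ge0$, the inner sum in (8) is $e^{-\zeta\alpha_{ji_0}}S$, where
$$S=\sum_ic_ie^{-(1+\mathrm i\tau)y_i},\qquad\Big|S-\sum_ic_ie^{-y_i}\Big|\le\delta\sum_ic_iy_ie^{-y_i}\le\frac{c_{i_0}}2.$$
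Thus $\operatorname{Re}S\ge c_{i_0}/2$ and $|S|\le\sum_ic_i$. So (8) extends to both sectors $|\tau|\le\delta$, and $|\tilde F(\zeta)|\le C(1+|\zeta|)$ there.

The two remaining sectors have opening less than $\pi$. By (6) and the Phragmén–Lindelöf theorem, $\tilde F(\zeta)/(1+\zeta)$ is bounded on them. Liouville's theorem then makes $\tilde F$ affine.

However, $\tilde F''(0)$ is an average of the variance of $\alpha_{ji}$ when $i$ is drawn with probability proportional to $c_i$. This is positive because the covariances are distinct, a contradiction.

*Case (iii).* A linear change of variables alters only $s_0$, so assume $\Sigma=I$. Fix $j$. Then
$$\log p(\mu_j+x)=-\tfrac12|x|^2+K(x),\qquad K(x)=\log\sum_ic_ie^{m_i\cdot x},$$
with $m_i=\mu_i-\mu_j$ and $c_i=w_iq_i(\mu_j)$. We will continue $\Phi_j(\epsilon)=\mathbb EK(\sqrt\epsilon Z)$ past the negative real axis.

*Step 1: a vector field.* Choose $L$ with $e^{-L}\sum_ic_i\le\frac12\min_ic_i$. Call $i$ *$L$-active* at $x$ if $m_i\cdot x\ge\max_hm_h\cdot x-L$. Let $Y_0(x)$ be the projection of $x$ onto the orthogonal complement of
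$$\{m_i-m_h:\ i,h\text{ are }(L+D)\text{-active at }x\}.$$
The vector $x-Y_0(x)$ lies in the span of this set. Its inner product with each member is at most $L+D$ in absolute value. Only finitely many such sets occur, so $x-Y_0(x)$ is bounded.

Let $Y$ be the convolution of $Y_0$ with a smooth, even probability density supported in the unit ball. Then $Y(x)-x$ and the Jacobian $Y'(x)$ are bounded. An index that is $L$-active at $x$ is $(L+D)$-active at every point within distance one of $x$. Hence
$$(m_i-m_h)\cdot Y(x)=0\quad\text{whenever $i,h$ are $L$-active at }x.\tag{9}$$

*Step 2: zero-free contours.* For real $\tau$ put $z=x+\mathrm i\tau Y(x)$, and let $i_0$ maximize $m_i\cdot x$. Write $\sum_ic_ie^{m_i\cdot z}=e^{m_{i_0}\cdot z}S$. By (9), the $L$-active terms of $S$ are positive, and one of them equals $c_{i_0}$. The other terms have total modulus at most $c_{i_0}/2$. So $\operatorname{Re}S\ge c_{i_0}/2$ and $|S|\le\sum_ic_i$.

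It follows that $K$ continues along this family of contours as $K(z)=m_{i_0}\cdot z+\operatorname{Log}S$. For bounded $\tau$,
$$|K(z)|\le C(1+|x|),\qquad z\cdot z=(1+\mathrm i\tau)^2|x|^2+O(1+|x|).\tag{10}$$

*Step 3: continuation.* By (10), the function
$$(2\pi\epsilon)^{-d/2}\int_{\mathbb R^d}K(z)\,e^{-z\cdot z/(2\epsilon)}\det\big(I+\mathrm i\tau Y'(x)\big)\,dx\tag{11}$$
is holomorphic in the region $|\arg\epsilon-2\arctan\tau|<\pi/2$. For $\tau=0$ and $\epsilon>0$ it equals $\Phi_j(\epsilon)$.

For fixed $\epsilon$ the admissible $\tau$ form an interval, and (11) is constant on it. Indeed, the integrand is locally the pullback of a holomorphic $d$-form on $\mathbb C^d$, which is closed. Apply Stokes' theorem on $\{|x|\le R\}\times[\tau_1,\tau_2]$. By (10), the lateral boundary term tends to zero as $R\to\infty$.

Thus $\Phi_j$ continues to $|\arg\epsilon|<3\pi/2$ on the Riemann surface of the logarithm. For $|\arg\epsilon|\le\pi$, take $\tau=\tan(\frac13\arg\epsilon)$. Then $\operatorname{Re}(z\cdot z/\epsilon)\ge(\frac14|x|^2-C)/|\epsilon|$, and (11) gives $|\Phi_j(\epsilon)|\le C|\epsilon|^{1/2}$ for $|\epsilon|\ge1$.

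*Step 4: contradiction.* Let $\Phi=\sum_jw_j\Phi_j$. By (7), it equals the power series $d\epsilon/2+\sum_ks_k\epsilon^k$ for $|\epsilon|<1/C_0$. For $\pi/2<\vartheta<3\pi/2$, its values at arguments $\vartheta$ and $\vartheta-2\pi$ therefore agree at small modulus, and hence at every modulus.

So $\Phi$ is entire and $O(|\epsilon|^{1/2})$ at infinity, which forces it to be constant. But $\Phi_j'(0)=\frac12\operatorname{tr}\nabla^2K(0)>0$ for each $j$, because $\nabla^2K(0)$ is the covariance of the distinct points $m_i$ under positive weights. ∎

**Proof of Theorem 3.2** (Divergence for Almost All Weights).

By Theorem 3.1(ii), we may assume that $\mu_i\ne\mu_1$ for some $i$. Extend $p_w$ linearly to all $w\in\mathbb R^M$, and put
$$\ell_j(w)=p_w(\mu_j),\qquad\delta_j(x)=p_w(\mu_j+\Sigma_j^{1/2}x)-\ell_j(w),\qquad g_j(w)=\nabla\delta_j(0).$$
Expanding the logarithm gives, for $k\ge1$,
$$s_k(w)=\sum_jw_j\sum_{m=1}^{2k}\frac{(-1)^{m-1}}{m\,\ell_j(w)^m}\,\mathbb E\big[[\delta_j^m]_{2k}(Z)\big].$$
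For $m=2k$ the expectation is $(2k-1)!!\,|g_j(w)|^{2k}$. Let $\Lambda$ be the product of the forms $\ell_j$, with one factor for each distinct mean. Then $R_k=\Lambda^{2k}s_k$ is a homogeneous polynomial of degree at most $2kM+1$.

Let $I=\{j:\mu_j=\mu_1\}$. If $j\notin I$, then $q_1(\mu_1)q_j(\mu_j)>q_1(\mu_j)q_j(\mu_1)$, so $\ell_j$ is not proportional to $\ell_1$.

Take $w=\sum_{j\in I}e_j-te_i$, with $t>0$ chosen so that $\ell_1(w)=0$. Then $g_1(w)=-t\,\Sigma_1^{1/2}\nabla q_i(\mu_1)\ne0$. A small perturbation within the hyperplane $\ell_1=0$ gives a point $w^*$ at which $g_1\ne0$, $\Lambda/\ell_1\ne0$, and $w_j^*>0$ for $j\in I$. Only the terms with $j\in I$ and $m=2k$ survive in $R_k(w^*)$, so
$$|R_k(w^*)|=\frac{(2k-1)!!}{2k}\,\big|(\Lambda/\ell_1)(w^*)\big|^{2k}\sum_{j\in I}w_j^*\,|g_j(w^*)|^{2k}\ \ge\ c^kk!.\tag{12}$$

We now use the multivariate Remez inequality [12]. Let $U\subset\mathbb R^M$ be a convex body and let $E\subset U$ have positive measure. Then every real polynomial $R$ of degree at most $n$ satisfies
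$$\sup_U|R|\le\big(4M|U|/|E|\big)^n\sup_E|R|.$$

Suppose the theorem fails. Then for some $C$, the set of $w\in\Delta$ with $|s_k(w)|\le C^k$ for all $k\ge1$ has positive measure in $\Delta$. Let $E$ be the union of its multiples by factors in $[\frac12,1]$. Then $|E|>0$, and $\sup_E|R_k|$ grows at most geometrically. Taking $U$ to be a ball that contains $E$ and $w^*$ shows that $|R_k(w^*)|$ also grows at most geometrically. This contradicts (12). ∎

### A.2 Section 4 Proofs

**Proof of Theorem 4.1** (Lower Bound from Two Components).

Let $\deg P\le N$, and restrict to the mixtures $u_v=(1-v)e^{-Q_i}+ve^{-Q_j}$ with $v\in[0,1]$. Put
$$h(v)=\int u_v\big(\log u_v+P(u_v)\big)\,dx.$$
We have $H-\hat H_P=-a\,h(v)$ and $1/a=\int u_v\,dx$. Therefore
$$|h(v)|\le\operatorname{err}(P)\,(1/a_i+v/a_j).\tag{13}$$

Let $W(t)=t^{2N}\big(N^{-1}\sum_{k=0}^{N-1}t^k\big)^4$, which is nonnegative on $\mathbb R$. Substitute $v=(1-\cos\varphi)/2$ and define
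$$\mathcal L[h]=\frac2\pi\int_0^\pi h(v)\operatorname{Re}\big(e^{2\mathrm i\varphi}W(e^{\mathrm i\varphi})\big)\,d\varphi.$$
Since $|W(e^{\mathrm i\varphi})|\le\min\{1,(\pi/(N\varphi))^4\}$ and $v\le\varphi^2/4$, inequality (13) gives
$$|\mathcal L[h]|\le C\operatorname{err}(P)\big(N^{-1}/a_i+N^{-3}/a_j\big).\tag{14}$$

The kernel of $\mathcal L$ contains only frequencies of at least $2N+2$. So $\mathcal L$ annihilates $\int u_vP(u_v)\,dx$, which has degree at most $N+1$ in $v$. By Fubini's theorem, $\mathcal L[h]=\int\mathcal L[u_v\log u_v]\,dx$.

Fix $x$, and put
$$\alpha=e^{-Q_i/2},\qquad\beta=e^{-Q_j/2},\qquad S=\frac{(\alpha+\beta)^2}4,\qquad\rho=\frac{\beta-\alpha}{\beta+\alpha}\in(-1,1).$$
Then
$$u_v=S(1+\rho^2-2\rho\cos\varphi),\qquad\log u_v=\log S-2\sum_{k\ge1}\frac{\rho^k}k\cos k\varphi.$$
For $n\ge2$, the coefficient of $\cos n\varphi$ in their product is
$$2S\rho^n\left(\frac1{n(n-1)}-\frac{\rho^2}{n(n+1)}\right)=2S\rho^2\int_0^1(\rho t)^{n-2}(1-t)(1-\rho^2t)\,dt.$$
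Summing against the coefficients of $W$ gives
$$\mathcal L[u_v\log u_v]=2S\rho^2\int_0^1W(\rho t)(1-t)(1-\rho^2t)\,dt\ \ge0.\tag{15}$$

Let $A=\{\beta\ge48N\alpha\}$, which is the event in (3). On $A$ we have $\rho\ge1-\frac1{24N}$. If also $t\ge1-\frac1{24N}$, then
$$\rho^2W(\rho t)\ge(\rho t)^{6N}\ge\Big(1-\frac1{12N}\Big)^{6N}\ge\frac12.$$
Since $1-\rho^2t\ge1-t$, the quantity (15) is at least $S/(3(24N)^3)$ on $A$. Also $S\ge q_j/(4a_j)$. Hence
$$\mathcal L[h]\ge\frac{c}{N^3a_j}\int_Aq_j\,dx.$$
Comparing this with (14) proves (3). ∎

**Proof of Corollary 4.2** (Separation and Dimension).

Apply (3) with $q_i=\mathcal N(0,I_d)$ and $q_j$ the other component.

In (a) we have $a_i=a_j$, and $Q_i-Q_j$ has the law of $|\mu|Z_1+|\mu|^2/2$. The probability in (3) is therefore at least $\frac12$.

In (b) we have $N^2a_j/a_i=N^2\kappa^{-d/2}\le1$, and $Q_i-Q_j$ has the law of $(\kappa-1)|Z|^2/2$. Since $2\log(48N)\le\frac d2\log\kappa\le\frac d2(\kappa-1)$, the probability is at least $\mathbb P(|Z|^2\ge d)$. This is positive for each $d$ and tends to $\frac12$, so it is bounded below. ∎

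**Proof of Lemma 4.3** (Analytic Tail).

*Step 1: restriction to a ray.* For a unit vector $\theta$, let $A_\theta=\min_i\theta^T\Sigma_i^{-1}\theta$ and put $x=\sqrt{2y/A_\theta}\,\theta$. Then
$$Q_i=\lambda_iy+\beta_i\sqrt y+c_i,\qquad1\le\lambda_i\le\kappa,$$
where $\beta_i,c_i$ are real and bounded uniformly in $\theta$. If $\kappa=1$, the Cauchy–Schwarz inequality gives $|\beta_i-\beta_j|\le\sqrt2D$.

Fix $\gamma<\gamma'<\gamma''<\pi$, and let $\Omega'=\Omega(\gamma',R')$. Below, $o(1)$ refers to $R'\to\infty$ and is uniform in $\theta$, $w$ and $y\in\overline{\Omega'}$. On this set $1/|y|=o(1)$ and $\arg y=o(1)$. Using $\operatorname{Im}\sqrt y=\operatorname{Im}y/(2\operatorname{Re}\sqrt y)$, we get
$$\operatorname{Re}Q_i=(\lambda_i+o(1))\operatorname{Re}y,\qquad\operatorname{Im}Q_i=(\lambda_i+o(1))\operatorname{Im}y,\qquad Q_i'=\lambda_i+o(1).$$
In both cases of the definition of $\chi$, we also have $|\operatorname{Im}(Q_i-Q_j)|\le\gamma'+o(1)$.

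For large $R'$, the numbers $v_ie^{-Q_i}$ therefore lie in a sector of opening $\gamma''$, and so do the numbers $v_iQ_i'e^{-Q_i}$. A sum of numbers in such a sector has modulus at least $\cos(\gamma''/2)$ times the sum of their moduli.

Hence $G(y)=-\log\sum_iv_ie^{-Q_i}$ has a holomorphic branch whose imaginary part lies between the smallest and largest $\operatorname{Im}Q_i$. This branch satisfies $\operatorname{Re}G=-\log\sum_iv_ie^{-\operatorname{Re}Q_i}+O(1)$, and
$$|G'|\ge c,\qquad\frac{\operatorname{Re}G}{\operatorname{Re}y},\ \frac{\operatorname{Im}G}{\operatorname{Im}y}\in[1-o(1),\ \kappa+o(1)].\tag{16}$$
The last ratio is taken at nonreal $y$.

*Step 2: inversion.* If $|\operatorname{Im}\chi(y)|=\gamma'$, then (16) gives $|\operatorname{Im}\chi(G(y))|\ge(1-o(1))\gamma'$. For $\kappa>1$ this is immediate. For $\kappa=1$ it follows from $G/y=1+o(1)$ and the formula for $\operatorname{Im}\sqrt y$. Fix $R'$ so large that this lower bound exceeds $\gamma$.

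The function $G$ is bounded, uniformly in $\theta$ and $w$, on the edge $\operatorname{Re}\chi=R'$ of $\Omega'$ and on the real segment $[0,\chi^{-1}(R')]$. Choose $R$ so that every point of $\Omega=\Omega(\gamma,R)$ exceeds this bound in modulus.

Now $G(\partial\Omega')$ misses $\Omega$, and $G(y)\to\infty$ as $y\to\infty$. So $G:\Omega'\cap G^{-1}(\Omega)\to\Omega$ is a proper local biholomorphism, and hence a covering map.

On the real half-line in $\Omega'$, the function $G$ increases strictly to infinity. Since $\Omega$ is simply connected, the real inverse extends to a holomorphic map $Y_\theta:\Omega\to\Omega'$ with $G(Y_\theta(t))=t$. By (16), $c\le|Y_\theta(t)|\le C|t|$ and $|Y_\theta'(t)|\le C$.

*Step 3: integration over rays.* For real $t\in\Omega$ we have $\{y\ge0:G(y)\le t\}=[0,Y_\theta(t)]$. In polar coordinates,
$$V(t):=\operatorname{vol}\{-\log u\le t\}=\frac1d\int_{S^{d-1}}\big(2Y_\theta(t)/A_\theta\big)^{d/2}\,d\theta.$$
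The right side is holomorphic on $\Omega$, with $|V'(t)|\le C|t|^{d/2}$. The density of $J$ is $f(t)=ae^{-t}V'(t)$. Since $a\le\max_ia_i$ and $|t|\le C\operatorname{Re}t$ on $\Omega$, the stated bound follows. ∎

**Proof of Theorem 4.4** (Convergence of the Extrapolated Approximation).

Fix $\eta\in(0,\frac12)$, $\alpha\in(\pi/2,\pi/b)$ and $\gamma\in(b\alpha,\pi)$. Let $\Omega=\Omega(\gamma,R)$ and $f$ be as in Lemma 4.3. Throughout, $N$ is large, and constants do not depend on $N$ or $w$.

*Step 1: the base error.* Put $\phi(u)=-\log u-B(u)=\int_u^1\Psi(s)\,ds/s$. For $s=\sin^2\vartheta$, the fraction in the definition of $\Psi$ equals $\sin^2(m\vartheta)/(m^2\sin^2\vartheta)$. So
$$0\le\Psi(s)\le e^{-ms}\min\{1,(m^2s)^{-2}\}\qquad\text{on }[0,1].$$
Thus $\phi$ is nonnegative and decreasing, and
$$\phi(u)\le e^{-mu}\log(1/u),\qquad\int_0^1\phi(u)\,u^{-\eta}\,du\le CN^{-2+2\eta}.\tag{17}$$

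*Step 2: removing the bulk.* By (5),
$$H(p)-\hat H_{P_N}(p)=\sum_k\omega_k\,\mathbb E\,\phi\big(e^{\tau_k-\tau_0-J}\big).$$
We have $|\omega_k|\le(2n)^n/(k!\,(n-k)!)$, so $\sum_k|\omega_k|\le(4e)^n$. On the event $J\le\tau_k$, the argument of $\phi$ is at least $1/\log N$. By (17), these events contribute at most $(4e)^n\tau_0e^{-m/\log N}\le e^{-N/(4\log N)}$ in total.

What remains is $\sum_k\omega_kg(\tau_k)$, where
$$g(\tau)=\int_0^\infty\phi(e^{-\tau_0-s})\,f(\tau+s)\,ds.$$
The domain $\Omega$ is closed under translation by $s\ge0$. For $\kappa=1$, this holds because $\operatorname{Re}\sqrt{\tau+s}$ increases with $s$ while $|\operatorname{Im}\sqrt{\tau+s}|$ decreases. So $g$ is holomorphic on $\Omega$. Lemma 4.3 and (17) give
$$|g(\tau)|\le Ce^{\tau_0}N^{-2+2\eta}e^{-(1-\eta)\operatorname{Re}\tau}\le CN^{-2+3\eta}e^{-(1-\eta)\operatorname{Re}\tau}.$$

*Step 3: extrapolating the tail.* Let $\mathcal S=\{0<|z|\le6,\ |\arg z|\le\alpha\}$ and
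$$\tau(z)=\chi^{-1}\big(\chi(\tau_0)-b\log z\big).$$
Once $\chi(\tau_0)>R+b\log6$, this map sends $\mathcal S$ into $\Omega$. It satisfies $\tau(z_k)=\tau_k$ and $\operatorname{Re}\tau(z)\ge\chi^{-1}(b\log_+(1/|z|))-C$. Hence
$$|g(\tau(z))|\le CN^{-2+3\eta}\,\psi(|z|),\qquad\psi(r)=\exp\big(-(1-\eta)\chi^{-1}(b\log_+(1/r))\big).$$

Since $\psi(r)\le Cr^c$, a small arc around the vertex of $\mathcal S$ contributes nothing in the limit. The residue theorem then gives
$$\sum_k\omega_kg(\tau_k)=-\frac1{2\pi\mathrm i}\oint_{\partial\mathcal S}g(\tau(z))\prod_{j=0}^n\frac{z_j}{z_j-z}\,\frac{dz}z.$$

On the arc $|z|=6$, each factor of the product has modulus at most $\frac12$. On the two rays,
$$|1-z/z_j|\ge1+\tfrac12|z||\cos\alpha|\ge e^{c|z|}.$$
Therefore
$$\Big|\sum_k\omega_kg(\tau_k)\Big|\le CN^{-2+3\eta}\left(2^{-n}+\int_0^6\psi(r)\,e^{-cnr}\,\frac{dr}r\right).$$

Split the integral at $r_0=N^{-(1-\eta)}$. The part above $r_0$ is at most $Ce^{-N^{\eta/2}}$. The part below $r_0$ is at most $C\psi(r_0)$, because $\chi^{-1}$ is increasing and convex on $[0,\infty)$. Altogether,
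$$\operatorname{err}(P_N)\le CN^{-2+3\eta}\exp\Big(-(1-\eta)\,\chi^{-1}\big((1-\eta)b\log N\big)\Big)+Ce^{-N^{\eta/2}}.$$
Substitute $\chi^{-1}(\xi)=\xi/(\kappa-1)$ or $\chi^{-1}(\xi)=\xi^2/(2D^2)$. The polynomial $P_N$ does not depend on $\eta$, so letting $\eta\to0$ proves the theorem. ∎

**Proof of Theorem 4.5** (Optimal Rate Over the Weights).

The upper bounds follow from Theorem 4.4, since $b<2$ is arbitrary. For the lower bounds, put $L=2\log(48N)$ and $X=\mu_j+\Sigma_j^{1/2}Z$ in (3).

If $\kappa>1$, choose $i,j$ attaining $\kappa$. The quadratic part of $Q_i(X)-Q_j(X)$ is
$$\tfrac12Z^T\big(\Sigma_j^{1/2}\Sigma_i^{-1}\Sigma_j^{1/2}-I\big)Z,$$
and the matrix has top eigenvalue $\kappa-1$. Work in an eigenbasis with that direction first. For a large constant $C$, the event
$$Z_1\ge\sqrt{2L/(\kappa-1)}+C,\qquad|Z_2|,\dots,|Z_d|\le1$$
implies $Q_i-Q_j\ge L$. Its probability is $\exp(-L/(\kappa-1)-O(\sqrt L))$. So (3) gives
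$$\mathcal E_N\ge N^{-2-2/(\kappa-1)-o(1)}=N^{-2\kappa/(\kappa-1)-o(1)}.$$

If $\kappa=1$, choose $i,j$ attaining $D$. Then $Q_i-Q_j$ has the law of $DZ_1+D^2/2$. It exceeds $L$ with probability $\exp(-L^2/(2D^2)+O(L))$. So (3) gives
$$\mathcal E_N\ge\exp\big(-2\log^2N/D^2-O(\log N)\big).\qquad∎$$
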